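# Second-order complexity of the exponential weighted norm scalarization and the price of polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of the objectives and their first two derivatives are needed to find an $\varepsilon$-stationary point of the exponential weighted norm scalarization with parameter $p$. The feasible set is a box, and the possibly nonconvex objectives have bounded, Lipschitz continuous Hessians. The standard bound for cubic regularization is $O(p\,\varepsilon^{-3/2})$. We reduce the influence of $p$ to an additive term of order $\log\log p$. Apart from this term, $O(\varepsilon^{-3/2}\sqrt{\log(1/\varepsilon)})$ evaluations suffice, in polynomial time for every fixed number of objectives. If the running time must also be polynomial in the number of objectives, $O(\varepsilon^{-5/3})$ evaluations suffice. Our main result is that, for such solvers and large $p$, the exponent $5/3$ is optimal unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

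**Keywords:** multiobjective optimization, weighted norm scalarization, second-order method, evaluation complexity, computational hardness

## 1 Introduction

In multiobjective optimization, several functions $f_1,\dots,f_m$ are minimized simultaneously, usually by solving single-objective problems called scalarizations. For nonconvex objectives, weighted sums miss some efficient points, and the Chebyshev scalarization is nonsmooth. The exponential weighted norm scalarization of Neussel and Stein ([12]) and the smooth Chebyshev scalarization of Lin et al. ([8]) avoid both drawbacks. They are smooth, add no constraints, and approximate properly nondominated points arbitrarily well if their parameter $p$ is large enough.

Large values of $p$ appear to be expensive. The Lipschitz constant of the Hessian of the scalarized objective grows like $p^2$. Hence cubic regularization of Newton's method ([11]) is only guaranteed to find an $\varepsilon$-stationary point within $O(p\,\varepsilon^{-3/2})$ evaluations. However, it is observed in [12] that the part of the Hessian that grows with $p$ is positive semidefinite. This is used there for global optimization, and it is asked whether local second-order solvers can exploit it as well.

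The closest earlier results concern compositions of a convex function with a smooth map. The prox-linear method has convex subproblems and comes close to an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ evaluations, independently of $p$ ([5]). Higher-order Taylor models of the inner map are used in [4] for convex problems and in [3, 10] for nonconvex ones. In [3], the order $\varepsilon^{-3/2}$ is obtained for a criticality measure based on linearization, which for large $p$ does not control the gradient. In [10], the same order is obtained for coming close to an $\varepsilon$-stationary point, provided that nonconvex models are minimized almost globally on a neighborhood.

For a single objective, local minimization of the model already gives the optimal order ([1, 2]). One might expect the same for scalarizations. We show that the answer depends on the number of objectives.

We consider box constraints and objectives with bounded, Lipschitz continuous Hessians. The table lists the numbers of evaluations needed uniformly in $p$. It omits an additive term of order $\log\log p$, which deterministic solvers cannot avoid (Ex. 4.6).

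| Running time | Upper bound | Lower bound |
|---|---|---|
| unrestricted, or polynomial for fixed $m$ | $O(\varepsilon^{-3/2}\sqrt{\log(1/\varepsilon)})$, Th. 3.6 | $\Omega(\varepsilon^{-3/2})$, from [2] |
| polynomial, also in $m$ | $O(\varepsilon^{-5/3})$, Th. 3.4 | no exponent below $5/3$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, Th. 4.5 |

The upper bounds answer the question from [12] in terms of worst-case complexity. Both methods solve only convex subproblems, and these are convex because of the Hessian structure.

The lower bound concerns a problem that is solvable in polynomial time. It shows that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no solver has both a polynomial running time and a nearly optimal number of evaluations. We are not aware of an earlier gap of this kind for first-order stationarity. The bound holds for randomized solvers, even if they only have to come within distance one of an $\varepsilon$-stationary point. Its instances have $p=\varepsilon^{-2}$ and a number of objectives that is polynomial in $1/\varepsilon$.

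Sect. 2 fixes the setting. Sect. 3 presents the two methods, Sect. 4 proves the lower bounds, and Sect. 5 lists open questions.

## 2 Notation and preliminaries

We write $[m]:=\{1,\dots,m\}$. The Euclidean norm and the associated operator norms are denoted by $\|\cdot\|$. The feasible set $X\subseteq\mathbb R^n$ is a closed box with nonempty interior, and it may be unbounded. Its normal cone at $x$ is $N_X(x)$, and we put $X(x,r):=\{z\in X\mid \|z-x\|\leqq r\}$.

### 2.1 Scalarizations

For $f:X\to\mathbb R^m$, $p\geqq1$ and $v\in\mathbb R^m$, the exponential weighted norm scalarization is

$$\min\ \Psi(x):=\psi(f(x))\quad\text{s.t.}\quad x\in X,\qquad \psi(y):=\frac1p\log\sum_{i=1}^m\exp\big(p(v_i+y_i)\big).$$

The gradient $\sigma=\nabla\psi(y)$ is a probability vector with $\sigma_i$ proportional to $\exp(p(v_i+y_i))$. We call $\sigma_i$ the weight of objective $i$. The number $d^\top D^2\psi(y)d$ is $p$ times the variance of the entries of $d$ under $\sigma$. Thus,

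$$\|\nabla\psi(y)\|_1\leqq1,\qquad 0\leqq d^\top D^2\psi(y)\,d\leqq p\|d\|_\infty^2. \tag{2.1}$$

The estimates of Sect. 3 use only (2.1). They therefore also cover the smooth Chebyshev scalarization with weights in $(0,1]$. The classical weighted norm of positive objectives corresponds to applying $\psi$ to their logarithms.

The lower estimate in the following lemma is the observation from [12, Sect. 4.2].

**Lemma 2.1.** *Let $g\in\mathcal C^2(X,\mathbb R^m)$ with $\|D^2g_i\|\leqq\alpha$, $i\in[m]$. Then*

$$-\alpha I\preceq D^2(\psi\circ g)(x)\preceq\Big(\alpha+p\max_i\|\nabla g_i(x)\|^2\Big)I.$$

*Proof.* Apply (2.1) to $D^2(\psi\circ g)=Dg^\top D^2\psi\,Dg+\sum_i\sigma_iD^2g_i$. □

### 2.2 Solvers and models

**Assumption 2.2.** *The Hessians $D^2f_i$ have norm at most $1$ and are $1$-Lipschitz on $X$. The starting point $x^0\in X$ satisfies $|f_i(x^0)|\leqq1$ and $\|\nabla f_i(x^0)\|\leqq1$ for $i\in[m]$, as well as $\Psi(x^0)-\inf_X\Psi\leqq1$.*

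If these bounds hold with some $M\geqq1$ in place of $1$, one divides $f$, $v$ and $\varepsilon$ by $M$ and multiplies $p$ by $M$.

**Definition 2.3.** *A point $x\in X$ is called $\varepsilon$-stationary if $\operatorname{dist}(0,\nabla\Psi(x)+N_X(x))\leqq\varepsilon$.*

Since $\nabla\Psi=\sum_i\sigma_i\nabla f_i$ with $\sigma>0$, such a point is an approximate proper Kuhn-Tucker point of the multiobjective problem.

A *solver* is a possibly randomized algorithm that receives $n$, $m$ and rational data $X,x^0,p,v,\varepsilon$. It accesses $f$ only through *evaluations*. An evaluation at $x\in X$ returns all $f_i(x)$, $\nabla f_i(x)$ and $D^2f_i(x)$ to a requested number of binary digits. A solver is *polynomial* if its running time is polynomial in $n$, $m$, $1/\varepsilon$ and the encoding length of the data. In particular, the size of $p$ may enter only through $\log p$.

**Definition 2.4.** *For $x\in X$ and $r\in(0,1]$, an $r$-model at $x$ is a quadratic map $q:\mathbb R^n\to\mathbb R^m$ with*

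$$\|D^2q_i\|\leqq2,\qquad \|\nabla f_i-\nabla q_i\|\leqq r^2,\qquad |f_i-q_i|\leqq r^3\qquad\text{on }X(x,r),\ i\in[m].$$

The Taylor polynomial satisfies these inequalities with right-hand sides $1$, $r^2/2$ and $r^3/6$. Hence one evaluation with $O(\log(2n/r))$ digits provides an $r$-model.

Each subproblem below asks to minimize an explicit convex function over some $X(y,r)$ up to a tolerance $\tau$. The ellipsoid method does this in time polynomial in the encoding length and $\log(1/\tau)$ ([6]). Rounding the displacement from $y$ componentwise towards zero preserves feasibility and keeps the encoding lengths of all iterates polynomial.

## 3 Upper bounds

Throughout this section, Assumption 2.2 holds, $0<\varepsilon\leqq1/100$, and $\delta:=\varepsilon/100$. We put $\lambda(p):=1+\log(1+\log p)$. The constants in $O(\cdot)$ are absolute.

Both methods first find a point whose proximal step is short. Lem. 3.3 then turns it into an $\varepsilon$-stationary point.

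### 3.1 Near-stationary points

Let $g:X\to\mathbb R$ be continuous with $g+\|\cdot\|^2$ convex. We denote by $P_g(y)$ the unique minimal point of $g+2\|\cdot-y\|^2$ on $X$. By Lem. 2.1, this applies to $g=\Psi$ and to $g=\psi\circ q$ for every model $q$.

**Definition 3.1.** *A point $y\in X$ is called near-stationary if $\|P_\Psi(y)-y\|\leqq20\delta$.*

**Lemma 3.2.** *Let $g$ be as above, $y\in X$ and $C\geqq1$. If $g\geqq g(y)-C\delta^2$ on $X(y,\delta)$, then $\|P_g(y)-y\|\leqq C\delta$.*

*Proof.* Let $R:=\|P_g(y)-y\|>\delta$ and $\Phi:=g+2\|\cdot-y\|^2$. Strong convexity gives $\Phi(P_g(y))\leqq\Phi(y)-R^2$. Let $z$ be the point at distance $\delta$ from $y$ on the segment to $P_g(y)$. By convexity, $g(z)\leqq\Phi(z)\leqq g(y)-R\delta$. Hence $R\leqq C\delta$. □

The next result is proved in App. A.

**Lemma 3.3.** *From a near-stationary point $y$ with $\|y-x^0\|\leqq5/\delta$, an $\varepsilon$-stationary point can be computed in polynomial time with $O(\lambda(p))$ evaluations.*

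Both methods are built from the following step. Given a model $q$, a point $y\in X$ and a shift $\xi\in\mathbb R^m$, let $\operatorname{Step}(y,\xi)$ minimize

$$\psi(q(z)+\xi)+\|z-y\|^2\quad\text{over }z\in X(y,\delta)$$

up to the tolerance $\delta^2$. By Lem. 2.1, this problem is convex for every $p$, and it requires no evaluation. The result $z$ satisfies

$$\psi(q(z)+\xi)\leqq\min_{X(y,\delta)}\psi(q(\cdot)+\xi)+2\delta^2. \tag{3.1}$$

### 3.2 An arbitrary number of objectives

**Theorem 3.4.** *Under Assumption 2.2, a deterministic polynomial solver finds an $\varepsilon$-stationary point with*

$$O\Big(\varepsilon^{-3/2}+\min\big\{p^{1/6}\varepsilon^{-4/3},\ \varepsilon^{-5/3}\big\}+\lambda(p)\Big)$$

*evaluations. This number is $O(\varepsilon^{-3/2})$ for $p\leqq1/\varepsilon$, and it is $O(\varepsilon^{-5/3}+\lambda(p))$ for all $p$.*

*Proof.* Choose a rational $r\in[\bar r/2,\bar r]$, where

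$$\bar r:=\min\Big\{\sqrt{\delta/8},\ \max\{\delta^{2/3},\ \delta^{1/3}p^{-1/6}\}\Big\}.$$

Since $\delta\leqq10^{-4}$, we have $r\geqq10\delta$, so that $N:=\lfloor r/\delta\rfloor-4\geqq r/(2\delta)$. Moreover,

$$r^2\leqq\delta/8,\qquad\min\{pr^6/2,\ 2r^3\}\leqq2\delta^2. \tag{3.2}$$

An outer iteration at $x$ obtains an $r$-model $q$ and puts $g:=\psi\circ q$ and $y:=x$. It then repeats the following at most $N$ times. Compute $z:=\operatorname{Step}(y,0)$, and compute $D:=g(y)-g(z)$ up to $\delta^2/2$. This certifies $D\geqq\delta^2$ or $D\leqq2\delta^2$. In the first case, replace $y$ by $z$. In the second case, terminate with $y$. After $N$ replacements, the next outer iteration starts at $y$.

A completed outer iteration moves by at most $r$ and decreases $\Psi$ by at least $N\delta^2-2r^3\geqq\delta r/4$. Hence the method terminates after at most $1+4/(\delta r)$ evaluations, at a point $y$ with $\|y-x^0\|\leqq5/\delta$. It performs $O(\delta^{-2})$ steps in total. By Lem. 3.3, it remains to show that $y$ is near-stationary.

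At termination, (3.1) gives $g\geqq g(y)-4\delta^2$ on $X(y,\delta)$. By Lem. 3.2, the point $\tilde z:=P_g(y)$ satisfies $\|\tilde z-y\|\leqq4\delta$. In particular, $\tilde z\in X(x,r)$. Put $\sigma:=\nabla\psi(q(\tilde z))$. Convexity of $\psi$, together with (2.1) and (3.2), yields for all $z\in X$

$$\begin{aligned}
\Psi(z)&\geqq g(\tilde z)+\sigma^\top(f(z)-q(\tilde z)),\\
\Psi(\tilde z)&\leqq g(\tilde z)+\sigma^\top(f(\tilde z)-q(\tilde z))+2\delta^2.
\end{aligned}$$

With $d:=z-\tilde z$, subtraction and Taylor's theorem give

$$\Psi(z)-\Psi(\tilde z)\geqq\sigma^\top Dq(\tilde z)d-r^2\|d\|-\tfrac12\|d\|^2-2\delta^2.$$

The optimality condition for $\tilde z$ is $\sigma^\top Dq(\tilde z)d+4(\tilde z-y)^\top d\geqq0$. For $\Phi:=\Psi+2\|\cdot-y\|^2$, we obtain

$$\Phi(z)-\Phi(\tilde z)\geqq\tfrac32\|d\|^2-\delta\|d\|-2\delta^2.$$

The right-hand side is positive for $\|d\|\geqq2\delta$. Thus $\|P_\Psi(y)-y\|\leqq6\delta$. □

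### 3.3 A fixed number of objectives

For large $p$, the previous method trusts a model only up to the radius $\delta^{2/3}$. Its gradients remain accurate enough up to the radius $\delta^{1/2}$, so the obstacle is the error in its $m$ values. We now try all possible values of this error on a grid. Doing so independently at each step would take time exponential in a power of $1/\delta$. We avoid this by a recursion that halves the path, in the spirit of [13].

Let $H$ be the largest integer with $H4^H\delta\leqq1$, and put

$$r_t:=2^t\delta,\qquad r:=r_H,\qquad\kappa:=r^2,\qquad h_t:=\kappa r_t.$$

Then $H\geqq1$ and

$$H\kappa\leqq\delta,\qquad r^2>\frac{\delta}{4(H+1)},\qquad4^H\leqq\frac1\delta. \tag{3.3}$$

Fix an $r$-model $q$ at $x$. On $X(x,r)$, the error $e:=f-q$ satisfies $\|e(y)-e(z)\|_\infty\leqq\kappa\|y-z\|$.

We define $\operatorname{Desc}_0:=\operatorname{Step}$. For $t\geqq1$, the call $\operatorname{Desc}_t(y,\xi)$ puts $y^0:=y$, performs the following for $s=1,2$, and returns $y^2$.

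1. Compute $\operatorname{Desc}_{t-1}(y^{s-1},\xi')$ for all $\xi'\in\xi+h_{t-1}\{-3,\dots,3\}^m$.
2. Among these $7^m$ points, let $y^s$ minimize $\psi(q(\cdot)+\xi)$ up to the tolerance $h_t$.

No evaluation is used. A call of level $t$ moves by at most $r_t$. Consequently, each call $\operatorname{Desc}_t(y,\xi)$ inside $\operatorname{Desc}_H(x,0)$ satisfies $X(y,r_t)\subseteq X(x,r)$.

We call it *valid* if $\|e(y)-\xi\|_\infty\leqq h_t$. In this case,

$$|\psi(q(\cdot)+\xi)-\Psi|\leqq2h_t\quad\text{on }X(y,r_t). \tag{3.4}$$

The top call is valid because $h_H=r^3$. The *slope* of a call with result $z$ is $(\Psi(y)-\Psi(z))/r_t$.

**Lemma 3.5.** *Given a valid call of level $t\geqq1$ with slope $S$, four evaluations suffice to identify a valid call of level $t-1$ with slope at most $S+11\kappa$.*

*Proof.* For $s=1,2$ we have $\|e(y^{s-1})-\xi\|_\infty\leqq h_t+h_{t-1}=3h_{t-1}$. Evaluate $e(y^{s-1})$ up to $h_{t-1}/2$ and choose a nearest grid point $\xi'$. The corresponding subcall is valid. Let $z^s$ be its result and $D_s:=\Psi(y^{s-1})-\Psi(z^s)$.

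By (3.4) and the choice of $y^s$, we have $\Psi(y^s)\leqq\Psi(z^s)+5h_t$. Summing over $s$ gives

$$D_1+D_2\leqq Sr_t+10h_t.$$

Sufficiently precise evaluations at $y^0,y^1,z^1,z^2$ determine $D_1$ and $D_2$ up to $h_{t-1}/2$. The subcall with the smaller computed value has decrease at most

$$Sr_t/2+5h_t+h_{t-1}=(S+11\kappa)\,r_{t-1}.\qquad\square$$

**Theorem 3.6.** *Under Assumption 2.2, a deterministic solver finds an $\varepsilon$-stationary point with*

$$O\Big(\varepsilon^{-3/2}\sqrt{\log(1/\varepsilon)}+\lambda(p)\Big)$$

*evaluations, for all $m$, $n$ and $p$. Its running time is $\varepsilon^{-O(m)}$ times a polynomial in the sense of Sect. 2.2. In particular, it is polynomial for every fixed $m$.*

*Proof.* At the current point $x$, obtain an $r$-model and compute $z:=\operatorname{Desc}_H(x,0)$. By (3.3), this takes $(2\cdot7^m)^H\leqq\delta^{-2m}$ steps. Evaluate the slope $S$ up to $\delta/2$, which certifies $S\geqq\delta$ or $S\leqq2\delta$.

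In the first case, replace $x$ by $z$ and repeat. This decreases $\Psi$ by at least $\delta r$, so it happens at most $1/(\delta r)=O(\varepsilon^{-3/2}\sqrt{\log(1/\varepsilon)})$ times.

In the second case, apply Lem. 3.5 $H$ times. With $4H$ evaluations, we find a valid call $\operatorname{Step}(y,\xi)$ of slope at most $2\delta+11H\kappa\leqq13\delta$. Let $z'$ be its result. From (3.1), (3.4) and $h_0\leqq\delta^2$ we get

$$\min_{X(y,\delta)}\Psi\geqq\Psi(z')-6\delta^2\geqq\Psi(y)-19\delta^2.$$

By Lem. 3.2, $y$ is near-stationary. Since $\|y-x^0\|\leqq1/\delta+1$, Lem. 3.3 completes the proof. □

The exponent $3/2$ is optimal. By [2], every randomized method needs $\Omega(\varepsilon^{-3/2})$ evaluations for some function on $\mathbb R^n$ with Lipschitz Hessian and bounded initial gap, if $n$ is large enough. For small $\varepsilon$, the functions constructed there satisfy Assumption 2.2. If all objectives equal such a function, $\Psi$ differs from it by a constant.

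## 4 Lower bounds

We construct a problem whose only $\varepsilon$-stationary point encodes the solutions of almost $\varepsilon^{-5/3}$ combinatorial problems. A small bump in the objective values reveals each solution, but only near points that encode all previous ones. A solver must therefore either spend one evaluation per problem or solve some of the problems itself.

Chains that reveal one piece of information per evaluation are used in [2]. Encoding combinatorial problems by quadratic forms on the nonnegative orthant is classical (cf. [9]).

### 4.1 A problem with a single stationary point

A *transversal problem* of size $k$ consists of a graph $([k],\mathcal E)$ and a partition of $[k]$ into cliques with at most seven vertices each. A *solution* is an independent set with one vertex from each of these cliques. The problem is *uniquely solvable* if it has exactly one solution, whose incidence vector we denote by $w\in\{0,1\}^k$.

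The inclusion $\mathrm{NP}\subseteq\mathrm{P/poly}$ means that satisfiability has circuits of polynomial size. The proofs of the next two lemmas are given in App. A.

**Lemma 4.1.** *Suppose that, for all large $k$, a circuit of size polynomial in $k$ solves all uniquely solvable transversal problems of size $k$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

Let the cliques be $C_1,\dots,C_\omega$. For $u\in\mathbb R^k$, put $u(C):=\sum_{l\in C}u_l$, $s(u):=u([k])/\omega$, and

$$Q(u):=\frac1{30k}\bigg(\sum_{\{l,l'\}\in\mathcal E}u_lu_{l'}+\sum_{i=1}^\omega\big(u(C_i)-s(u)\big)^2\bigg). \tag{4.1}$$

**Lemma 4.2.** *Let the problem be uniquely solvable, $k\geqq6\cdot10^5$, and $u\geqq0$.*

*(a) $Q(u)\geqq0$ and $\|D^2Q\|\leqq1/2$.*

*(b) If $u_l=0$ whenever $w_l=0$, then $\nabla Q(u)^\top w=0$.*

*(c) If $u\neq0$ and $Q(u)\leqq2k^{-4}\|u\|_1^2$, then $\partial_lQ(u)\geqq\|u\|_1/(300k^2)$ whenever $w_l=0$.*

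Fix an integer $c\geqq10$. From now on, $k$ is sufficiently large in terms of $c$. We put

$$\varepsilon:=k^{-3c},\qquad\rho:=k^{5-2c},\qquad T:=\lfloor k^{5c-6}/6\rfloor,$$

$$\theta:=k^{-4},\qquad R:=3\varepsilon/\theta,\qquad a:=kR,\qquad\beta:=a^2/\theta=9k^{14}\varepsilon^2.$$

Take any $T$ uniquely solvable transversal problems of size $k$, with forms $Q_j$ and solutions $w^j$. The variable $x$ consists of blocks $x_{(1)},\dots,x_{(T)}\in\mathbb R^k$ with entries $x_{j,l}$. Let $X:=[0,\rho]^{kT}$, $x^0:=0$ and $v:=0$.

Fix a piecewise polynomial $\mathcal C^3$-function $\chi:\mathbb R\to[0,1]$ with rational data that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/8,\infty)$. Define

$$\Delta_j(x):=\sum_{i<j}\|x_{(i)}-\rho w^i\|^2+\|x_{(j)}\|^2,\qquad\chi_j(x):=\chi\big(\Delta_j(x)/\rho^2\big).$$

The support of $\chi_j$ lies in the closed set $S_j:=\{x\mid\Delta_j(x)\leqq\rho^2/8\}$. These sets are pairwise disjoint. Indeed, for $j<j'$, a point of $S_j\cap S_{j'}$ would satisfy both $\|x_{(j)}\|<\rho/2$ and $\|x_{(j)}-\rho w^j\|<\rho/2$.

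The $m=kT+1$ objectives are

$$\begin{aligned}
f_0(x)&:=\sum_{j=1}^T\Big(Q_j(x_{(j)})-3\varepsilon\sum_{l=1}^kx_{j,l}\Big),\\
f_{j,l}(x)&:=f_0(x)+a\,x_{j,l}-\theta x_{j,l}^2-\beta+\beta(1-w^j_l)\chi_j(x),\qquad j\in[T],\ l\in[k].
\end{aligned} \tag{4.2}$$

Only the last term of $f_{j,l}$ depends on the solutions.

**Lemma 4.3.** *For $p\geqq\varepsilon^{-2}$, problem (4.2) satisfies Assumption 2.2, and $\beta\|\nabla\chi_j\|\leqq\varepsilon/2$ holds for all $j$.*

*Proof.* For $t\leqq3$, the $t$-th derivative of $\chi_j$ has norm $O(\rho^{-t})$, with a constant that depends only on $\chi$. We have

$$\beta/\rho=9k^{9-c}\varepsilon,\qquad\beta/\rho^2=9k^{4-2c},\qquad\beta/\rho^3=9/k.$$

Together with Lem. 4.2(a), this proves the last assertion and both conditions on the Hessians.

At $x^0$, all values lie in $[-\beta,0]$, and all gradients have norm at most $3\varepsilon\sqrt{kT}+a+\varepsilon\leqq1$. Finally, $\Psi(x^0)\leqq(\log m)/p\leqq1/2$, and $\Psi\geqq f_0\geqq-3\varepsilon\rho kT\geqq-1/2$ on $X$. □

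**Lemma 4.4.** *For $p\geqq\varepsilon^{-2}$, the only $\varepsilon$-stationary point of (4.2) is $x^*:=\rho(w^1,\dots,w^T)$.*

*Proof.* A minimal point exists and is $\varepsilon$-stationary. Let $x$ be any $\varepsilon$-stationary point, and let $\sigma_{j,l}$ be the weight of $f_{j,l}$ at $x$.

We call $f_{j,l}$ *raised* if $w^j_l=0$ and $\chi_j(x)>0$. Since the sets $S_j$ are disjoint, at most $k$ objectives are raised. Every other $f_{j,l}$ satisfies

$$f_{j,l}(x)\leqq f_0(x)+\frac{a^2}{4\theta}-\beta=f_0(x)-\frac{3\beta}4. \tag{4.3}$$

As $p\beta\geqq9k^{14}$, the objectives in (4.3) have total weight at most $m\exp(-6k^{14})\leqq\varepsilon/2$.

We show $x_{(j)}=\rho w^j$ by induction on $j$. Assume this for all earlier blocks, and write $u:=x_{(j)}$, $w:=w^j$ and $Q:=Q_j$. By Lem. 4.3, the partial derivative of $\Psi$ with respect to $u_l$ differs by at most $\varepsilon/2$ from

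$$\partial_lQ(u)-3\varepsilon+\sigma_{j,l}(a-2\theta u_l).$$

By stationarity, this partial derivative is at most $\varepsilon$ if $u_l>0$, and at least $-\varepsilon$ if $u_l<\rho$. Moreover, $|a-2\theta u_l|\leqq1$, and $w_l=1$ implies $\sigma_{j,l}\leqq\varepsilon/2$. Hence

$$u_l>0\quad\Rightarrow\quad\partial_lQ(u)+\sigma_{j,l}(a-2\theta u_l)\leqq5\varepsilon, \tag{4.4}$$

$$w_l=1,\ u_l<\rho\quad\Rightarrow\quad\partial_lQ(u)\geqq\varepsilon. \tag{4.5}$$

We first prove that $u_l=0$ whenever $w_l=0$.

*Case 1: $\|u\|_1\geqq R$.* Then $5\varepsilon\leqq2\theta\|u\|_1$, so (4.4) gives $\partial_lQ(u)\leqq4\theta\|u\|_1$ for all $l$ with $u_l>0$. Therefore

$$2Q(u)=\sum_lu_l\,\partial_lQ(u)\leqq4\theta\|u\|_1^2.$$

For $w_l=0$, Lem. 4.2(c) now yields $\partial_lQ(u)\geqq\|u\|_1/(300k^2)>4\theta\|u\|_1$. This forces $u_l=0$.

*Case 2: $\|u\|_1<R$.* Since $R\leqq\rho/4$, the induction hypothesis gives $\chi_j(x)=1$. The raised objectives are thus the $f_{j,l}$ with $w_l=0$, and their values are $f_0(x)+u_l(a-\theta u_l)$.

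Suppose that one of them has $u_l>0$. Its value exceeds $f_0(x)$, so an objective of largest value is also some raised $f_{j,l}$ with $u_l>0$. Its weight is at least $(1-\varepsilon/2)/(k+1)$. Lem. 4.2(a) gives $\partial_lQ(u)\geqq-R/2$, and $a-2\theta u_l\geqq(k-1)R$. Consequently,

$$\partial_lQ(u)+\sigma_{j,l}(a-2\theta u_l)\geqq-\frac R2+\frac{(1-\varepsilon/2)(k-1)}{k+1}R\geqq\frac R4>5\varepsilon,$$

which contradicts (4.4).

In both cases, Lem. 4.2(b) applies, and $\rho w-u\geqq0$. With (4.5), we conclude

$$\varepsilon\|\rho w-u\|_1\leqq\nabla Q(u)^\top(\rho w-u)=-2Q(u)\leqq0.$$

Hence $u=\rho w$. □

### 4.2 Optimality of the exponent 5/3

The final counting step in the next proof follows the student-teacher argument of Krajíček, Pudlák and Takeuti ([7]).

**Theorem 4.5.** *Let $\eta>0$. Suppose that a polynomial solver uses $O(\varepsilon^{-5/3+\eta})$ evaluations and, with probability at least $2/3$, returns a point within distance $1$ of an $\varepsilon$-stationary point. Suppose that it does so for all box-constrained problems that satisfy Assumption 2.2 and have*

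$$v=0,\qquad p=\varepsilon^{-2},\qquad n,m\leqq\varepsilon^{-5/3}.$$

*Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Choose $c\geqq10$ with $3c\eta\geqq7$, and run the solver on (4.2). This problem is admissible by Lem. 4.3 and because $kT+1\leqq k^{5c}=\varepsilon^{-5/3}$. The running time is polynomial in $k$. The number of evaluations is $O(k^{5c-7})=o(T)$.

Call $j\in[T]$ *good* for a run if no evaluation point lies in $S_j$ and the output $\bar x$ satisfies $\|\bar x_{(j)}-\rho w^j\|<\rho/2$. As the sets $S_j$ are disjoint, the first condition fails for only $o(T)$ indices. In a successful run, Lem. 4.4 gives $\|\bar x-x^*\|\leqq1$. The second condition then fails for at most $4/\rho^2=4k^{4c-10}=o(T)$ indices. Thus, for large $k$ and every choice of the $T$ transversal problems, a uniformly random index $j$ is good with probability at least $1/2$.

Now suppose that we are given $j$, all $T$ transversal problems, and all solutions except $w^j$. We simulate the solver for its polynomial time bound.

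1. Whenever it requests an evaluation at a point $x$, or outputs $x$, round $x_{(j)}/\rho$ to a binary vector. If this vector solves problem $j$, return it.
2. Otherwise, answer a requested evaluation according to (4.2), with $\chi_i$ replaced by zero for all $i\geqq j$.

These answers do not involve $w^j$ and can be computed in polynomial time. For $i>j$, every $x\in S_i$ would have passed the test in step 1. Hence the answers are correct as long as $x\notin S_j$. If $j$ is good, the simulation therefore follows the true run until it returns $w^j$, which happens at the latest at the output.

Let $\mathcal U$ be any nonempty set of uniquely solvable transversal problems of size $k$. Draw the $T$ problems independently and uniformly from $\mathcal U$, and draw $j$ uniformly from $[T]$. The simulation solves problem $j$ with probability at least $1/2$. By averaging, we can fix $j$, the random bits of the solver, and the other $T-1$ problems with their solutions, so that this probability remains at least $1/2$. Hard-wiring these data gives a circuit that solves at least half of $\mathcal U$. Its size is bounded by a polynomial in $k$ that does not depend on $\mathcal U$.

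There are only $2^{O(k^2)}$ transversal problems of size $k$. We apply the construction repeatedly to the uniquely solvable problems that are still unsolved. After $O(k^2)$ rounds, none remains. Running all resulting circuits and testing their outputs solves every uniquely solvable problem of size $k$. The assertion follows from Lem. 4.1. □

Theorems 3.4, 3.6 and 4.5 determine the best exponent of $1/\varepsilon$ that holds uniformly in $m$, $n$ and $p$, apart from the additive term $\lambda(p)$. It is $3/2$ for unrestricted solvers. For polynomial solvers, it is $5/3$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Since Th. 4.5 allows distance one, it also applies to stopping criteria that only certify a nearby $\varepsilon$-stationary point.

### 4.3 Role of the parameter p

A standard adversary argument for root finding shows that the term $\lambda(p)$ is needed for deterministic solvers.

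**Example 4.6.** Let $X=[0,1]$, $x^0=0$, $v=0$ and $f=(g,-g)$, where $g'\in[1/4,3/4]$ and $g$ has a zero $z\in(0,1)$. Then $\Psi'=g'\tanh(pg)$. For $\varepsilon\leqq1/10$, every $\varepsilon$-stationary point lies within distance $2/p$ of $z$.

Fix a smooth function $B$ with support in $(-1/2,1/2)$ that equals $1$ on $[-1/4,1/4]$, and a small constant $\gamma>0$. Put $g_0(x):=(x-1/2)/2$, $\ell_0:=1$ and $\ell_{t+1}:=\gamma2^{-t}\ell_t^3$. We maintain that the open interval of length $\ell_t$ centered at the zero $z_t$ of $g_t$ contains none of the first $t$ evaluation points.

The function $g_t+\ell_{t+1}B((\cdot-z_t)/\ell_t)$ is consistent with all previous answers. For small $\gamma$, the first three derivatives of all such perturbations sum to at most $1/4$ in absolute value, so Assumption 2.2 and the bounds on $g'$ are preserved. The perturbation moves the zero by an amount between $\ell_{t+1}$ and $4\ell_{t+1}\leqq\ell_t/4$.

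Hence the perturbed or the unperturbed function has its zero at distance at least $\ell_{t+1}/2$ from the next evaluation point. We choose this function as $g_{t+1}$. Counting the output as an evaluation, a solver that succeeds after $t$ evaluations needs $\ell_t\leqq4/p$. Since $\log(1/\ell_t)=O(3^t)$, this requires $t=\Omega(\log\log p)$.

## 5 Conclusion

Second-order solvers can exploit the Hessian structure of the exponential weighted norm scalarization. Under Assumption 2.2, the evaluation bounds can be made independent of $p$ up to an additive term of order $\log\log p$. With a fixed number of objectives, the single-objective exponent $3/2$ is attained in polynomial time, up to a factor $\sqrt{\log(1/\varepsilon)}$. With arbitrarily many objectives and large $p$, polynomial time raises the optimal exponent to $5/3$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

We do not know whether the bound $p^{1/6}\varepsilon^{-4/3}$ is sharp for $\varepsilon^{-1}<p<\varepsilon^{-2}$. It is also open how few objectives suffice for Th. 4.5, and whether that theorem holds for $X=\mathbb R^n$. The recursion of Sect. 3.3 is mainly of theoretical interest, whereas the method of Sect. 3.2 is simple enough to be tested on problems with expensive evaluations.

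## A Proofs of auxiliary results

**Proof of Lem. 3.3.** Let $\Phi:=\Psi+2\|\cdot-y\|^2$ and $z^*:=P_\Psi(y)$. On $X(y,1)$, we have $\|\nabla f_i\|\leqq6/\delta$. By Lem. 2.1, $D^2\Phi\succeq3I$ holds on $X$, and $D^2\Phi\preceq\Lambda I$ holds on $X(y,1)$ with $\Lambda:=36p/\delta^2+5$.

Put $z^0:=y$ and $\tau_0:=20\delta$. Given $z^t$ with $\|z^t-z^*\|\leqq\tau_t$, obtain a $\tau_t$-model $q$ at $z^t$. Let $z^{t+1}$ minimize the convex function $\psi\circ q+2\|\cdot-y\|^2$ over $X(z^t,\tau_t)$ up to $\tau_t^3$. Since $z^*$ is feasible for this problem,

$$\tfrac32\|z^{t+1}-z^*\|^2\leqq\Phi(z^{t+1})-\Phi(z^*)\leqq3\tau_t^3.$$

We may thus continue with a rational $\tau_{t+1}\in[\sqrt2\,\tau_t^{3/2},2\tau_t^{3/2}]$. Then $4\tau_{t+1}\leqq(4\tau_t)^{3/2}$ and $4\tau_0\leqq\sqrt\delta$. After $O(\lambda(p))$ iterations, we have a point $z$ with $\|z-z^*\|\leqq\delta/\Lambda$. All tolerances up to this stage require only $O(\log(p/\delta))$ digits.

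With one more evaluation, compute $b$ with $\|b-\nabla\Phi(z)\|\leqq\delta$. Let $\bar x$ be the projection of $z-b/\Lambda$ onto $X$. The exact projected gradient map with step size $1/\Lambda$ is nonexpansive on $X(y,1)$ and fixes $z^*$. Hence $\|\bar x-z^*\|\leqq2\delta/\Lambda$ and $\|\bar x-z\|\leqq3\delta/\Lambda$.

The vector $\nu:=\Lambda(z-\bar x)-b$ lies in $N_X(\bar x)$, and

$$\|\nabla\Psi(\bar x)+\nu\|\leqq2\Lambda\|\bar x-z\|+\delta+4\|\bar x-y\|\leqq6\delta+\delta+84\delta<\varepsilon.\qquad\square$$

**Proof of Lem. 4.1.** Valiant and Vazirani ([14]) give a randomized polynomial-time map on Boolean formulas with two properties. It preserves unsatisfiability, and it maps a satisfiable formula to one with exactly one satisfying assignment with at least inverse polynomial probability. Introducing one variable per gate converts the result to 3-CNF without changing the number of satisfying assignments.

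For each clause, create one vertex for each assignment of its variables that satisfies it. Join two vertices if they contradict each other. The vertices of a clause form a clique of size at most seven. The solutions of this transversal problem correspond bijectively to the satisfying assignments. Isolated vertices can be added as further cliques to reach any larger size.

The assumed circuits, followed by a test of their output, therefore decide satisfiability with one-sided error. Polynomially many repetitions make the error probability smaller than the reciprocal of the number of inputs of a given length. Some fixed choice of the random bits then works for all these inputs. □

**Proof of Lem. 4.2.** (a) Nonnegativity is clear. The Hessian of the first sum in (4.1) is an adjacency matrix and has norm at most $k$. The Hessian of the second sum has norm at most $14$. Finally, $(k+14)/(30k)\leqq1/2$.

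Write $s:=s(u)$. The numbers $u(C_i)-s$ sum to zero, so for $l\in C_i$ we have

$$30k\,\partial_lQ(u)=\sum_{l':\{l,l'\}\in\mathcal E}u_{l'}+2\big(u(C_i)-s\big). \tag{A.1}$$

(b) Sum (A.1) over the vertices of the solution. The first terms vanish because the solution is independent. The second terms sum to zero because it meets every clique once.

(c) Since $\|u\|_1\leqq ks$, the bracket in (4.1) is at most $60s^2/k\leqq(s/100)^2$. All its terms are nonnegative, so $|u(C_i)-s|\leqq s/100$ for every $i$. Each clique thus contains a vertex $l$ with $u_l\geqq s/8$. No two of these vertices are adjacent, because $s^2/64>(s/100)^2$. They therefore form the unique solution.

If $w_l=0$, then $l$ is adjacent to the solution vertex in its clique. By (A.1),

$$30k\,\partial_lQ(u)\geqq\frac s8-\frac s{50}\geqq\frac s{10}\geqq\frac{\|u\|_1}{10k}.\qquad\square$$
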